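# Tight Size Bounds for Similarity Fingerprints Built on One k-wise Independent Hash

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine, up to constant factors, the smallest fingerprint for the Jaccard similarity of highly similar sets, when the fingerprint depends only on the multiset of hash values and must work with every $k$-wise independent hash function. Fix $k\ge2$. Suppose the similarity is at least $t\ge\frac12$, the error is $\epsilon$ and the failure probability is $\delta$, where $\epsilon/(1-t)$ and $\delta$ are below a constant depending on $k$. Over a large enough universe, the optimal number of bits is
$$\Theta\Big(\frac{(1-t)^2}{\epsilon^2\delta}\log\frac{1-t}{\epsilon\delta}\Big)\ \text{ for } k=2,3,\qquad \Theta_k\Big(\frac{(1-t)^2}{\epsilon^2\delta^{1/\lfloor k/2\rfloor}}\log\frac1\delta\Big)\ \text{ for } k\ge4 .$$
Thus in this model, for small constant $\delta$, 4-wise independence is necessary and sufficient for size $O((1-t)^2/\epsilon^2)$. The lower bounds allow arbitrary computation on the hash values.

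## 1. Introduction

Recommender systems and near-duplicate detectors compare large sets through short fingerprints, and they need an accurate answer only for pairs that are similar. Bachrach and Porat [3] exploited this. Under the promise $J(A,B)=\frac{|A\cap B|}{|A\cup B|}\ge t$, they proposed a fingerprint of $O(\frac{(1-t)^2}{\epsilon^2}\log\frac1\delta\log\frac1{1-t})$ bits, and asked whether it can be improved.

Each block of their construction uses a 4-wise independent sign hash on top of a pairwise independent sampling hash. The confidence comes from independent blocks. Thorup [20] showed that a single pairwise independent hash already gives accurate estimates, with a larger sketch. Could a better design keep the small size with such a weak hash?

We show that it cannot, and we find the cost of every constant degree of independence. Put
$$\eta=\frac{\epsilon}{1-t},\qquad r=\lfloor k/2\rfloor,\qquad L=\begin{cases}\log\frac1{\eta\delta}&k=2,3,\\[2pt] \log\frac1\delta&k\ge4.\end{cases}$$
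In the model defined below, for $t\ge\frac12$, small $\eta,\delta$ and a large enough universe, the optimal size is $\Theta_k(\eta^{-2}\delta^{-1/r}L)$. This has three consequences.

- At small constant $\delta$, one 4-wise independent hash removes the factor $\log\frac1{1-t}$ from [3], and nothing more can be removed.
- Lowering the independence to 3 costs a factor $\log\frac1\eta$. Lowering it from $2r+1$ to $2r$ costs only a constant factor.
- No constant degree of independence, by itself, gives a logarithmic dependence on $1/\delta$.

**Preliminaries and Paper Outline:** As in [3], a stream lists a subset of a finite universe $U$ without repetitions. A random function $h:U\to\Omega$ is *$k$-wise independent* if any $k$ distinct elements receive independent uniform values.

A *scheme* consists of a finite range $\Omega$, a fixed map $f$ from multisets over $\Omega$ to bit strings, and a deterministic estimator. The fingerprint of $A$ is $f(h(A))$, where $h(A)$ is the multiset of its hash values. The estimator receives two fingerprints and the two set sizes. As in [3], we do not charge for the set sizes or for $h$.

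The scheme is *$k$-correct* if, for every $k$-wise independent $h$ and all nonempty $A,B$ with $J(A,B)\ge t$, the estimate is within $\epsilon$ of $J(A,B)$ with probability at least $1-\delta$. For $t\ge\frac12$, additive and multiplicative error differ by a factor of at most two.

The model captures what $k$-wise independence alone guarantees. Our lower bound does not cover schemes that read the elements themselves, use their arrival order, or rely on further properties of the hash, such as being a tuple of mutually independent hashes. Some such restriction is needed, since an algorithm that reads the elements can use one hash value to seed a stronger hash.

Section 3 proves the upper bound, and Section 4 proves the lower bound, which is our main contribution. The letters $c,C$ denote positive constants that depend only on $k$ and may change between occurrences. Measures and densities are relative to the uniform distribution.

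## 2. Related Work

With fully random hashing, parity sketches [13, 16] need $O(\eta^{-2}\log\frac1\delta)$ bits. Lower bounds from public-coin communication [6, 11, 18] therefore cannot go beyond this quantity. Green-Maimon and Zamir [10] obtain an extra logarithm for sets of size $n$ when the additive error in the intersection is well below $\sqrt n$. Our hard instances allow error above $\sqrt n$, and their extra cost comes from the hash.

Thorup [20] proved that bottom-$k$ sampling needs a number of samples proportional to $\delta^{-1/r}$ under $2r$-wise independence. We show that no scheme in our model has a better exponent. Hashes with other properties can do better: see the strongly concentrated hashing of [1], and the pairwise independent permutations that [14] uses for dense sets. Lower bounds on independence are known for particular tasks, such as linear probing and min-wise hashing [19, 7]. We know of no earlier one that bounds the size of arbitrary similarity fingerprints.

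| | Hashing | Fingerprint size |
|---|---|---|
| Bachrach and Porat [3] | independent blocks, 2-wise and 4-wise | $O(\eta^{-2}\log\frac1\delta\log\frac1{1-t})$ bits |
| Parity sketches [13, 16] | fully random | $O(\eta^{-2}\log\frac1\delta)$ bits |
| Thorup [20] | one $k$-wise hash | $O(\eta^{-2}\delta^{-1/r}/(1-t))$ samples |
| This paper | one hash, $k=2,3$ | $\Theta(\eta^{-2}\delta^{-1}\log\frac1{\eta\delta})$ bits |
| This paper | one hash, constant $k\ge4$ | $\Theta(\eta^{-2}\delta^{-1/r}\log\frac1\delta)$ bits |

*Figure 1: Fingerprint size and hashing requirements.*

Our upper bound is a routine compression of the sampled $F_2$ counters of [3, 2]. The lower bound borrows several ideas:

- duality between limited independence and polynomials, as in Bazzi [5];
- splitting a large family into parts with a fixed core and a spread remainder [9, 12];
- using sign changes to exploit odd degree [4], and removing large singular values from tensors [8];
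- comparing a positive correlation with its negative, as in [6].

## 3. Jaccard Similarity Using Compressed Counters

Choose $s=\Theta(\eta^{-2}\delta^{-1/r})$, with a large constant, so that $s/(1-t)$ is a power of two. The number of buckets is $R=\lceil Cs/(\eta\delta)\rceil$ for $k\le3$ and $R=\lceil Cs/\delta\rceil$ for $k\ge4$. A hash value consists of a number in $[2^w]$ with $2^w\ge4|U|$, a bucket in $[R]$, and a sign.

The set $\mathcal Z=\{z\in\mathbb Z^R:\|z\|_1\le3s\}$ has size $2^{O(s\log(R/s))}=2^{O(sL)}$. Modulo a prime between $|\mathcal Z|^2$ and $2|\mathcal Z|^2$, a random linear form is injective on $\mathcal Z$ with positive probability. Fix one such form as part of the scheme.

**Definition 1** (Compressed counters)**.** For a power of two $M$, let $p=\min(1,\frac{s}{(1-t)M})$. An element is sampled if its number is at most $p2^w$, and then its sign is added to the counter of its bucket. Let $N_A$ be the least power of two with $N_A\ge|A|$. The fingerprint stores the linear form of the counter vector, for $M=N_A$ and for $M=2N_A$.

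**Theorem 1** (Upper bound)**.** *For $k\ge2$, $\frac12\le t<1$ and $0<\eta,\delta\le\frac12$, there is a $k$-correct scheme with fingerprints of $O_k(\eta^{-2}\delta^{-1/r}L)$ bits.*

*Proof.* The set sizes differ by a factor of at most two, so both fingerprints contain the scale $M=\max(N_A,N_B)$. Let $z$ be the difference of the two counter vectors. If $z\in\mathcal Z$, the estimator recovers it by search.

Put $F=|A\triangle B|$, $n=|A|+|B|$ and $\mu=p(1-t)M\le s$. Then $pF\le2\mu$ and $J=\frac{n-F}{n+F}$. The derivative of this expression in $F$ is at most $4/M$ in absolute value. We substitute $\|z\|_2^2/p$ for $F$, so it suffices that $|\|z\|_2^2-pF|\le\eta\mu/4$.

Let $W$ count the sampled elements of $A\triangle B$. If $p=1$, then $W=F$. Otherwise $\mu=s$, and we use the moment bound $\mathbb E(W-\mathbb EW)^{2r}\le C(\mathbb EW+(\mathbb EW)^r)$ for $2r$-wise independent indicators [21]. It gives
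$$\Pr[|W-pF|>\eta\mu/8]\le C(\eta^2s)^{-r}\le\delta/2 .$$
Outside this event, $\|z\|_1\le W\le3s$.

The quantity $\|z\|_2^2-W$ is a signed count of ordered pairs of distinct sampled elements of $A\triangle B$ that share a bucket. Pairwise independence bounds its mean absolute value by $4\mu^2/R$, and 4-wise independence bounds its second moment by $8\mu^2/R$. Its absolute value therefore exceeds $\eta\mu/8$ with probability at most $32s/(\eta R)$ or $512/(\eta^2R)$, respectively. In each case this is at most $\delta/2$. ∎

## 4. Lower Bounds for Restricted Independence

A $2r$-correct scheme is also $(2r+1)$-correct, so we assume that $k=2r+1\ge3$.

Correctness yields a nonnegative polynomial of degree $k$ that has small mean and is large wherever the scheme errs. We then plant in $B$ some hash values from a different multiset with the same fingerprint as $A$. The estimator mistakes these values for common elements. If the fingerprint is short, the polynomial cannot grow enough to register the error.

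We use four standard facts.

- *Hypercontractivity* [17]. For polynomials of bounded degree in independent variables whose atoms have probability at least $\frac18$, any two fixed norms $\|\cdot\|_a$ with $1\le a<\infty$ are within a constant factor.
- *Bounded differences* [15]. If each of $n$ independent variables changes a function by at most $\kappa$, the function exceeds its mean by $x$ with probability at most $e^{-2x^2/(n\kappa^2)}$.
- *Symmetrization.* For independent $x_i$, we have $\mathbb E|\sum(x_i-\mathbb Ex_i)|\le2\,\mathbb E(\sum x_i^2)^{1/2}$.
- *Thinning.* If each coordinate of a vector is kept with probability at least $\frac12$ and zeroed otherwise, the expected norm is at least half the original norm. This is Jensen's inequality.

**Choosing the instances:** Let $c_0$ be a small constant, chosen at the end. The constants in the lemmas do not depend on it. Put
$$\lambda=(c_0/\delta)^{1/(2r)},\qquad \beta=25(k+1)\eta,\qquad m=\lceil\lambda^2/\beta^2\rceil,\qquad g=\lceil\beta m\rceil .$$
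When $\eta$ and $\delta$ are small enough, $\lambda,g,m$ are as large as we wish, $g\le m/(16k)$, and $g\le4\lambda\sqrt m$.

Let $d_0=(k+1)m$ and $N=\lceil2d_0/(1-t)\rceil$. For $km\le d\le d_0$, *instance $d$* is a pair with $|A|=|B|=N$ and $|A\setminus B|=d$. Its similarity is $J_d=\frac{N-d}{N+d}\ge t$. Since $4d_0\le N\le3d_0/(1-t)$,
$$d-d'\ge g/4\quad\Longrightarrow\quad J_{d'}-J_d\ge\frac{d-d'}{N}>2\epsilon. \tag{1}$$
We call the elements of $A\cap B$, $A\setminus B$ and $B\setminus A$ the *common*, *left* and *right* slots. Each class has at least $km$ slots. An *assignment* gives every slot a value in $\Omega$.

### 4.1. Polynomial Certificates

A function of assignments has *degree at most $k$* if it is a sum of functions that each depend on at most $k$ slots.

**Lemma 1** (Certificates)**.** *For every instance there is a function $q\ge0$ of degree at most $k$, symmetric within each class of slots, whose mean is at most $\delta$ and which is at least $1$ wherever the scheme errs.*

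*Proof.* Maximize the error probability over distributions of assignments whose $k$-slot marginals are uniform. Each such distribution extends to a $k$-wise independent hash on $U$, so this linear program has value at most $\delta$. Its dual minimizes the mean of a degree-$k$ function that dominates the error indicator. Average an optimal dual solution over permutations within the classes. ∎

**Definition 2** (Moves)**.** An *exchange* swaps the values of a common slot and a left slot. A *left* or *right overwrite* replaces the value of a slot of that class by a new value. Each move thus involves a pair of values. For a set $I$ of moves on disjoint slots, let
$$\partial_Iq=\sum_{I'\subseteq I}(-1)^{|I\setminus I'|}\,q(\text{the assignment after the moves in }I').$$
In the *reference experiment*, all slot values and all new values are independent and uniform.

A family of disjoint moves defines a *cube polynomial* $p$ on $\{\pm1\}^n$. Its value $p(x)$ is the value of $q$ after making the moves with $x_i=-1$. It is nonnegative and has degree at most $k$. We write $\hat p(I)$ for its coefficients. If $|I|=k$, then $\partial_Iq=(-2)^k\hat p(I)$.

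**Lemma 2** (Small differences)**.** *In the reference experiment, for $|I|=i\le k$,*
$$\mathbb E|\hat p(I)|\le\mathbb E|\partial_Iq|\le C\delta m^{-i/2}.$$
*If $i<k$ and $e_1,\dots,e_m$ are further disjoint moves of one type, then*
$$\mathbb E\Big(\sum_{a=1}^m(\partial_{I\cup\{e_a\}}q)^2\Big)^{1/2}\le C\delta m^{-i/2}.$$

*Proof.* Swapping the two values of a move preserves the reference law. We may therefore take the differences at a uniform vertex $x$, where $\partial_Iq$ becomes $(-2)^{|I|}\sum_{I'\supseteq I}\hat p(I')x^{I'}$. Its coefficient at $x^I$ gives the first inequality.

Hypercontractivity gives $\|p\|_2\le C\|p\|_1=C\hat p(\emptyset)$, and $\mathbb E\hat p(\emptyset)\le\delta$. By Parseval's identity, $\mathbb E(\sum_{|I|\le k}(\partial_Iq)^2)^{1/2}\le C\delta$ for every family of disjoint moves.

Apply this to $i$ groups of $m$ moves, of the types occurring in $I$. By symmetry, the $m^i$ ways to choose one move from each group give identically distributed differences. Cauchy–Schwarz now gives the second inequality. For the last claim, add $e_1,\dots,e_m$ as one more group. ∎

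We next use that $k$ is odd. Split the variables of a nonnegative multilinear polynomial $p$ of degree at most $k$ into $k$ groups. A *transversal* contains one variable from each group. Let $p_{\rm tr}$ consist of the transversal monomials of $p$, and $p_{\rm ev}$ of the monomials with even degree in every group.

Multiply the groups by independent random signs. Averaging $p$ gives $p_{\rm ev}$, and averaging $p$ times the product of the signs gives $p_{\rm tr}$. Hence
$$|p_{\rm tr}|\le p_{\rm ev}\ \text{ on }[-1,1]^n,\qquad \deg p_{\rm ev}\le k-1. \tag{2}$$

A *tensor* is an array indexed by transversals, with the Euclidean norm. A *slice* is obtained by fixing the variable in one group.

**Lemma 3** (Top coefficients in odd degree)**.** *If $\|T\|\le1$ and every slice of $T$ has norm at most $\tau\le1$, then $|\sum_I\hat p(I)T_I|\le C\tau^c\,\hat p(\emptyset)$.*

*Proof.* Normalize $\hat p(\emptyset)=1$, so that $\|p\|_2\le C$. We may assume that $\tau$ is small. For every partition of the groups into blocks $P$, we prove the bound for products $T=\bigotimes_PT_P$ whose factors have norm at most $1$ and slices at most $\tau$. The partition with one block gives the lemma.

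We use induction over partitions. Let $c'\le1$ be an exponent valid for all strictly finer partitions, with $c'=1$ if there are none. Put $\gamma=\tau^{c'/(6k)}$.

*Step 1: removing large singular values.* Splitting a block into two nonempty parts turns $T_P$ into a matrix. While some such matrix has a singular value $\sigma>\gamma$, with unit singular vectors $a,b$, subtract $\sigma ab^\top$. The result equals both $(I-aa^\top)T_P$ and $T_P(I-bb^\top)$, so no slice grows. The vectors $a=T_Pb/\sigma$ and $b=T_P^\top a/\sigma$ have slices at most $\tau/\gamma$.

Each step lowers $\|T_P\|^2$ by $\sigma^2$, so there are at most $k\gamma^{-2}$ steps. Each changes $T$ by a product over a finer partition. By induction, these products contribute at most $C\gamma^{-2}(\tau/\gamma)^{c'}\le C\tau^{c'/2}$ in total. We may now assume that all these matrices have operator norm at most $\gamma$.

*Step 2: a test point.* Let $\Lambda=\gamma^{-1/(2k)}$ and $\rho=\Lambda^{-2}\le\frac12$. Choose a leading group in each block, and give the variables of all other groups independent uniform signs $y$. Contracting $T_P$ with these signs gives a vector $T_P(y)$ indexed by the leading group. Give that group the values $\Lambda^{|P|}T_P(y)$. The resulting random point $\xi$ satisfies
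$$\mathbb E\,p_{\rm tr}(\xi)=\Lambda^k\sum_I\hat p(I)T_I .$$

We claim that $\sum_{|I|\le k}\rho^{|I|}(\mathbb E\xi^I)^2\le C$. The blocks are independent, so it suffices to treat one block. Let $y'$ be a $\rho$-correlated copy of $y$. Fix the part $I_0$ of $I$ that lies in the leading group. Summing over all choices of the rest of $I$ gives $\rho^{|I_0|}\mathbb E[\xi^{I_0}(y)\xi^{I_0}(y')]$. This expression is nonnegative even when $I_0$ has repetitions. Summing over ordered tuples, we obtain the upper bound
$$\sum_{a=0}^k\mathbb E\Phi^a,\qquad\text{where }\ \Phi=\rho^{1-|P|}\langle T_P(y),T_P(y')\rangle .$$

For each non-leading group write $yy'^\top=\rho I+R$. The entries of $R$ have mean zero and variance at most $1$. They are uncorrelated, except that $\mathbb ER_{ab}R_{ba}=\rho^2$ for $a\ne b$. So the covariance operator of $R$ has norm at most $2$.

Expand $\langle T_P(y),T_P(y')\rangle$ accordingly. The term with no factor $R$ is at most $\rho^{|P|-1}$. Every other term pairs a tensor product of independent matrices $R$ with the Gram matrix of one of the matrices from Step 1. That Gram matrix has Frobenius norm at most $\gamma$, so the term has $L^2$ norm at most $C\gamma$. Since $\gamma=\rho^k$, we get $\|\Phi\|_2\le C$. Hypercontractivity proves the claim.

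By the claim, (2) and Cauchy–Schwarz, $\mathbb E\,p_{\rm ev}(\xi)\le C\Lambda^{k-1}$.

*Step 3: staying in the cube.* The fourth moments of the leading coordinates sum to at most $C\Lambda^{4k}\tau^2$. This bounds the probability that $\xi\notin[-1,1]^n$.

Let $\zeta$ be the vector of leading coordinates, and write $p_{\rm ev}(\xi)=\sum_{I_0}p_{I_0}(y)\zeta^{I_0}$. Its square is at most $(\sum p_{I_0}(y)^2)(1+\|\zeta\|^2)^k$, so hypercontractivity gives $\|p_{\rm ev}(\xi)\|_2\le C\Lambda^{k^2}$. The same holds for $p_{\rm tr}$. Points outside the cube thus contribute at most $C\Lambda^{k^2+2k}\tau\le C$ to either expectation.

Now (2) gives $\Lambda^k|\sum_I\hat p(I)T_I|\le C\Lambda^{k-1}$. Since $1/\Lambda$ is a fixed positive power of $\tau$, the induction is complete. ∎

**Definition 3** (Refreshing)**.** Let $\Gamma\subseteq\Omega$. To *refresh* a slot, keep its value if it lies in $\Gamma$. Otherwise replace it by an independent uniform value outside $\Gamma$.

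Refreshing preserves the uniform law.

**Lemma 4** (Few values matter)**.** *There is a constant $c_1>0$ such that every certificate $q$ has a set $\Gamma_q\subseteq\Omega$ of measure at most $Cm^{-3/4}$ with the following property. Let $\Gamma\supseteq\Gamma_q$ have measure at most $\frac12$, and let $I$ consist of $k-1$ disjoint exchanges and right overwrites. In the reference experiment, refreshing at most $m$ given left slots untouched by $I$ changes $\partial_Iq$ by at most $C\delta m^{-r-c_1}$ in mean absolute value.*

*Proof.* We treat one choice of move types, and take the union of the resulting sets. Let $V$ list the values of the moves in $I$. A term of $q$ survives in $\partial_Iq$ only if it meets every move, so it involves at most one other slot. Thus $\partial_Iq$ depends on the untouched left values $u_i$ through a sum $\sum_iw(u_i;V)$, where we may take $\mathbb E_uw(u;V)=0$.

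For independent uniform $u_1,\dots,u_m$ put
$$\sigma(V)=\mathbb E_u\Big(\sum_iw(u_i;V)^2\Big)^{1/2},\qquad \chi(u;V)=\min\Big(1,\frac{|w(u;V)|}{\sigma(V)}\Big),$$
with $0/0=0$. Adding a left overwrite $u_i\to u_i'$ to $I$ gives the difference $w(u_i';V)-w(u_i;V)$. Jensen's inequality and Lemma 2 therefore give $\mathbb E\sigma\le C\delta m^{-r}$.

For fixed $V$, let $\Sigma=\sum_i\chi(u_i;V)^2$ have mean $\mu$. Then $\mathbb E\sqrt\Sigma\le1$ and $\mathbb E\Sigma^2\le\mu+\mu^2$. Hölder's inequality gives $\mu^3\le\mu+\mu^2$, so $\mu\le2$. Hence
$$\Gamma_q=\{u:\mathbb E_V\chi(u;V)^2>m^{-1/4}\}$$
has measure at most $2m^{-3/4}$.

Form a cube polynomial from a group of $m$ left overwrites $u_i\to u_i'$ and $k-1$ groups of $m$ moves of the types in $I$. Let $V$ range over the $m^{2r}$ transversals of these $k-1$ groups, each identified with its values. Define
$$D_i(V)=\mathbf 1[u_i,u_i'\notin\Gamma]\,\big(w(u_i';V)-w(u_i;V)\big),$$
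$$\nu(V)=\max(\sigma(V),\|D(V)\|),\qquad T_{i,V}=m^{-r}D_i(V)/\nu(V).$$
Lemma 2 gives $\mathbb E\nu\le C\delta m^{-r}$. Also $\|T\|\le1$, and slices in the last $k-1$ groups have norm at most $m^{-1/2}$.

Slice $i$ of the first group vanishes unless $u_i,u_i'\notin\Gamma$. In that case its squared norm is at most the average over $V$ of $(\chi(u_i;V)+\chi(u_i';V))^2$. Given $u,u'$, this average has mean at most $4m^{-1/4}$, and each move affects it by at most $4/m$. By bounded differences, all these squared norms are at most $5m^{-1/4}$, except with probability $me^{-c\sqrt m}$. This remains true after conditioning on $u$, $u'$ and the values of any one transversal $V$, which determine $\nu(V)$.

We have $|\sum\hat p(I')T_{I'}|=2^{-k}m^r\operatorname{avg}_V\|D(V)\|^2/\nu(V)$. Lemma 3 gives
$$\mathbb E\frac{\|D\|^2}{\nu}\le C\delta m^{-r-c}+me^{-c\sqrt m}\,\mathbb E\nu\le C\delta m^{-r-c}.$$
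By Cauchy–Schwarz, $\mathbb E\|D\|\le C\delta m^{-r-c/2}$.

Given $V$, refreshing changes $\partial_Iq$ by a sum of independent centered terms. Keeping each term with probability equal to the measure of $\Omega\setminus\Gamma$ produces the law of $D_i$. By symmetrization and thinning, the mean absolute change is at most $4\,\mathbb E\|D\|$. ∎

### 4.2. Misleading the Estimator

Call an integer $j$ *admissible* if $|j-g|\le3\sqrt g$. Fix a certificate for each instance $d_0-j$ with $j$ admissible, and let $\Gamma$ be the union of their sets from Lemma 4. Its measure is at most $Cm^{-1/4}\le\frac1{100}$.

Write the hash values of $A$ as $(x,z)\in\Omega^{N-m}\times\Omega^m$. Let $S$ be the mean fingerprint length when $(x,z)$ is uniform, and put
$$K=2^{12k(24S+2m+3)/m}.$$

**Definition 4** (Pieces)**.** A *piece with core $H\subseteq[m]$* is a nonempty set of points $(x,z)$ that share $x$, the fingerprint and $z_H$, and that satisfies two conditions.

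1. No entry of $z$ outside $H$ lies in $\Gamma$.
2. For a uniform point of the piece, any $k$ entries of $z$ outside $H$ have joint density at most $K$.

**Lemma 5** (Pieces with equal core sizes)**.** *For some $s\in[m/4,3m/4]$, there are disjoint pieces with cores of size exactly $s$ that cover at least half of $\Omega^N$. They can be chosen to depend on $x$ only through its multiset of values.*

*Proof.* There are at least $m/(3k)$ multiples $s$ of $k$ in the interval. For each of them, and each multiset $x$, take a maximal disjoint collection of pieces. Suppose that for every $s$ the uncovered set has measure above $\frac12$.

Then a set of points of measure at least $\frac13$ is uncovered for at least a quarter of the values $s$. Discard the points whose fingerprint is longer than $24S$, and those with more than $m/4$ entries of $z$ in $\Gamma$. Each kind has measure at most $\frac1{24}$, so measure $\frac14$ remains.

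Fix an $x$ for which the remaining $z$ have measure at least $\frac14$. By pigeonholing, a set $\mathcal F$ of these $z$, of measure at least $2^{-24S-2m-3}$, shares three things: the fingerprint, the set $H_0$ of positions with entries in $\Gamma$, and the set $\mathcal S$ of values $s$ for which the point is uncovered. Here $|H_0|\le m/4$ and $|\mathcal S|\ge m/(12k)$.

Let $2^{a(s)}$ be the largest conditional measure of $\mathcal F$ obtainable by fixing $s$ positions that include $H_0$. The function $a$ is nondecreasing and lies in $[-24S-2m-3,0]$. So some $s\in\mathcal S$ has $a(s+k)-a(s)\le\log_2K$. The part of $\mathcal F$ attaining $a(s)$ is then a piece, since the density of $k$ further entries is at most $2^{a(s+k)-a(s)}$. This piece is uncovered, contradicting maximality. ∎

Fix these pieces and let $\ell=\lfloor gm/s\rfloor$. Then $\ell\le4g$, and $\ell-j\ge g/4$ for every admissible $j$.

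**Definition 5** (The misleading assignment)**.** Draw $(X,Z)$ uniformly from the covered points. Draw $(X,Z')$ independently and uniformly from the same piece, and let $H$ be its core. For admissible $j$, build an assignment $\omega_j$ of instance $d_0-j$ as follows.

1. Fill the common slots with the first entries of $X$, the left slots with the rest of $X$ and with $Z$, and the right slots with independent uniform values $Y$. This is the *initial assignment*.
2. Choose $j$ distinct random positions of $Z$ in $H$, and exchange their slots with the last $j$ common slots.
3. Choose $\ell-j$ distinct random positions outside $H$, and overwrite the first $\ell-j$ right slots with the entries of $Z'$ at these positions.

**Lemma 6** (The estimator errs)**.** *For some admissible $j$, the scheme errs on $\omega_j$ with probability at least $\frac12$.*

*Proof.* Let $Q\subseteq[m]$ be an independent uniform set of size $\ell$. Consider the following assignment of instance $d_0-\ell$. The common slots hold $Z'_Q$ and the first $N-d_0$ entries of $X$. The left slots hold the other entries of $X$ and $Z'$, and the right slots are uniform. This assignment has density at most $2$, so the error probability is at most $2\delta$.

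Since $|H|=s$ always, $j=|Q\cap H|$ is independent of $(X,Z,Z')$. It has mean in $(g-1,g]$ and variance at most $g$, so it is admissible with probability at least $\frac34$. For some admissible $j$, the conditional error probability is therefore at most $3\delta\le\frac12$.

Given this $j$, the fingerprint of $A$ and the multiset of $B$ have the same joint law as in $\omega_j$. Indeed, $(X,Z)$ and $(X,Z')$ have the same fingerprint, and $Z_H=Z'_H$. By (1), an estimate that is correct for instance $d_0-\ell$ is wrong for instance $d_0-j$. ∎

Fix this $j$ and its certificate $q$. Let $\Delta_{a,b}$ be the mean of $\partial_Iq$ at the initial assignment, where $I$ consists of $a$ of the exchanges and $b$ of the overwrites. By symmetry, it does not matter which ones. Since $q(\omega_j)=\sum_{|I|\le k}\partial_Iq$,
$$\frac12\le\mathbb E\,q(\omega_j)=\sum_{a+b\le k}\binom ja\binom{\ell-j}b\Delta_{a,b}. \tag{3}$$
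We now bound the right side. Put $c_2=\min(\frac16,\frac{c_1}2)$.

**Lemma 7** (Bounds by order)**.**

1. *We have $|\Delta_{a,b}|\le CK\delta m^{-(a+b)/2}$. If $b=0$, the factor $K$ may be omitted.*
2. *If $a+b=k-1$ and $K\le m^{c_2}$, then $|\Delta_{a,b}|\le C\delta m^{-r}$.*
3. *If $a+b=k$, then $|\Delta_{a,b}|\le C\delta\lambda^{k-1}g^{-k}$.*

*Proof.* (1) The initial assignment has density at most $2$. Given it, the $a$ exchange positions have density at most $C$ relative to uniform distinct positions in $[m]$. The $b$ new values have conditional density at most $K$. So the joint law is at most $CK$ times the reference law, and Lemma 2 applies.

(2) Refresh the untouched slots of $Z$. By the same density bound and Lemma 4, the mean changes by at most $CK\delta m^{-r-c_1}\le C\delta m^{-r}$. The vectors $Z$ and $Z'$ agree at the exchanged positions and have the same entries in $\Gamma$. So after refreshing, replacing $Z$ by $Z'$ does not change the law.

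At the cost of a constant factor, we may now take $(X,Z')$ and all $a+b$ distinct positions to be uniform, keeping only the indicator that the $b$ new values lie outside $\Gamma$. On this event the left slots that supplied these values have been redrawn outside $\Gamma$. The resulting measure is at most $2^b$ times the reference law. Apply Lemma 2.

(3) Here $\partial_Iq$ depends only on the values of its moves. Each move pairs an entry of $X$ or $Y$ with an entry of $Z'$. Their law is obtained by taking $(X,Z')$ and the distinct positions uniform, and then conditioning on an event of probability at least $c$. The event is that the point is covered, the exchange positions are in $H$, and the overwrite positions are outside $H$.

Without this conditioning, form $k$ groups of $g$ moves of the required types. Use $kg$ distinct random positions of $Z'$ and distinct entries of $X$ and $Y$. These $2kg$ values are independent and uniform, so they extend to a reference experiment, with cube polynomial $p$. Let $\xi_e\in\{0,1\}$ indicate that the point is covered and that the position of move $e$ is on the required side of $H$. Averaging over transversals, and using (2) and Lemma 2,
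$$|\Delta_{a,b}|\le Cg^{-k}\,\mathbb E|p_{\rm tr}(\xi)|\le Cg^{-k}\sum_{|I|<k}\mathbb E|\hat p(I)|\le C\delta g^{-k}\sum_{i<k}(g/\sqrt m)^i .$$
Finally, $g/\sqrt m\le4\lambda$. ∎

For $k=3$, the factor $K$ remains only in $\Delta_{0,1}$. We remove it by planting with a negative weight.

**Lemma 8** (The first-order term)**.** *If $k=3$ and $K\le m^{c_2}$, then $\Delta_{0,1}\le C\delta m^{-1/2}$.*

*Proof.* Given the piece, let $\phi\le K$ be the density of the entry of $Z'$ at a random position outside $H$. Modify the initial assignment by drawing $m$ of its right values independently with density $1+\theta(\phi-1)$. This is a probability density for $|\theta|\le1/K$. On that interval the mean of $q$ is a nonnegative cubic
$$\psi(\theta)=\sum_{b=0}^3\psi_b\theta^b,\qquad \psi_b=\binom mb\tilde\Delta_b .$$
Here $\tilde\Delta_b$ is the mean difference for $b$ right overwrites whose new values are drawn independently from $\phi$. In particular $\psi_1=m\Delta_{0,1}$.

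Lemma 2 gives $|\psi_b|\le C\delta(K\sqrt m)^b$. From $\psi(\pm1/K)\ge0$ we get
$$|\psi_3|\le K^3\psi_0+K^2|\psi_1|+K|\psi_2|\le CK^3\delta m\le C\delta m^{3/2}.$$
We show below that $|\tilde\Delta_2|\le C\delta/m$, so that $|\psi_2|\le C\delta m$. Then $\psi(-m^{-1/2})\ge0$ gives $\psi_1\le C\delta\sqrt m$, which proves the lemma.

To bound $\tilde\Delta_2$, refresh $Z$, obtaining $Z^\circ$. By Lemma 4 this changes $\tilde\Delta_2$ by at most $CK^2\delta m^{-1-c_1}\le C\delta/m$. As before, we may regard $Z^\circ$ as a refreshed copy of $Z'$. Let $G(v,v')$ be the second difference at $(X,Z^\circ)$ with new values $v,v'$, averaged over $Y$. Put
$$W(v')=\frac1m\sum_{i:\,Z_i'\notin\Gamma}|G(Z_i',v')| .$$

Realize $v$ as a random entry of $Z'$ outside $H$. The refreshed mean is then at most $8\,\mathbb E[\phi(v')W(v')]$ in absolute value. In this expectation $(X,Z')$ and $v'$ are uniform, and $\phi=0$ at uncovered points.

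Condition on $(X,Z^\circ)$. The entries of $Z'$ outside $\Gamma$ are now independent and uniform outside $\Gamma$. So the conditional mean $\bar W$ of $W$ satisfies $\bar W(v')\le2\,\mathbb E_v|G(v,v')|$. The conditioning keeps or excludes whole pieces, so the conditional mean of $\phi(v')$ is at most $2m/(m-s)\le8$. Lemma 2 gives
$$\mathbb E[\phi\bar W]\le16\,\mathbb E|G|\le C\delta/m .$$

For the fluctuation, let $v_1,\dots,v_m$ be independent and uniform. Symmetrization and thinning give
$$\mathbb E\big[\phi\,|W-\bar W|\big]\le\frac{4K}m\,\mathbb E\Big(\sum_{i=1}^mG(v_i,v')^2\Big)^{1/2}.$$
By Jensen's inequality over $Y$ and the second part of Lemma 2, this is at most $CK\delta m^{-3/2}\le C\delta/m$. ∎

**Fingerprint size analysis:** Inequality (3) now forces $K$, and hence $S$, to be large.

**Theorem 2** (Lower bound)**.** *For every $k\ge2$ there are $c,C>0$ such that the following holds. Let $\frac12\le t<1$, $0<\eta,\delta\le c$ and $|U|\ge C(1-t)\epsilon^{-2}\delta^{-1/r}$. Every $k$-correct scheme has fingerprints of size $\Omega_k(\eta^{-2}\delta^{-1/r}L)$. The bound holds even for the mean length under a fully random hash, at one set size, and even if the estimator receives the whole multiset $h(B)$.*

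*Proof.* The instances use at most $N+d_0=O(m/(1-t))$ elements, so they fit in $U$. Suppose that $K\le m^{c_2}$ and, if $k\ge5$, also that $K\le\lambda$.

The weight of $\Delta_{a,b}$ in (3) is at most $(4g)^{a+b}\le(16\lambda\sqrt m)^{a+b}$. By Lemma 7, the terms of orders $k-1$ and $k$ contribute at most $C\delta\lambda^{k-1}$. For $k\ge5$, the lower orders contribute at most $CK\delta\lambda^{k-2}\le C\delta\lambda^{k-1}$. For $k=3$, Lemmas 7 and 8 bound them by $C\delta\lambda$. Thus
$$\tfrac12\le C\delta\lambda^{k-1}=Cc_0,$$
which is false once $c_0$ is small enough.

Hence $K>m^{c_2}$ when $k=3$, and $K>\min(\lambda,m^{c_2})\ge\lambda^{c_2}$ when $k\ge5$. We have $\log K=O(1+S/m)$, and both $m$ and $\lambda$ are large. So $S=\Omega(m\log m)$ for $k=3$, and $S=\Omega(m\log\lambda)$ for $k\ge5$. Finally, $m=\Theta(\eta^{-2}\delta^{-1/r})$, $\log m=\Theta(\log\frac1{\eta\delta})$ and $\log\lambda=\Theta(\log\frac1\delta)$.

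The quantity $S$ was defined as a mean length, and the proof never used that $B$ is compressed. ∎

## 5. Conclusions

Theorems 1 and 2 give the optimal size of a fingerprint that relies on the $k$-wise independence of one hash alone, for every constant $k\ge2$, small $\eta$ and $\delta$, and a large enough universe. The factor $(1-t)^2$ of Bachrach and Porat survives at every degree of independence. The price of a weak hash is a logarithm below 4-wise independence, and a polynomial dependence on $1/\delta$ at every constant degree.

Three questions remain. How does the optimum behave when $k$ grows with $1/\delta$? Does the separation between 3-wise and 4-wise independence hold for every $\delta<\frac12$? Our upper bound concerns size only and decodes by search; can it be attained with constant time per element and a fast estimator?
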